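\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\var}{Var}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[]\textbf{#1:}}{$\Box$\end{trivlist}}

\title{The Block Entropy Gap of Variable-Length Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the entropy of $n$ symbols of a stationary source with the entropy of $\lfloor nL\rfloor$ letters of its stationary prefix-free coding over a finite alphabet, where $L$ is the mean codeword length. D\k{e}bowski proved that the difference, called here the gap, is bounded for fixed-length codes. We show that for every other code no rate better than $o(n)$ holds for all ergodic sources.

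Suppose next that the codeword lengths are IID with an exponential moment and that the sublinear part of the block entropy is asymptotic to $An^\beta$. Then the gap is bounded for $\beta<1/2$, is $O((\log n)^{3/2})$ for $\beta=1/2$, and is $O(n^{\beta-1/2}\sqrt{\log n})$ for $1/2<\beta<1$. If the lengths are nonconstant and one of their values is shared by two codewords, the last two bounds are attained, with the exact constant and with either sign, by mixing sources that have identical block entropies. In contrast, for the encoded Santa Fe process, where the question was left open, the gap is bounded for every exponent.
\end{abstract}

\section{Introduction}

Let $\X$ be a countable alphabet and let $\Y$ be an alphabet of $D$ letters, $2\le D<\infty$. The sets of all strings and of nonempty strings over $\X$ are $\X^*$ and $\X^+$. We write $|w|$ for the length of $w$, $x_k^l$ for $x_k\ldots x_l$, $[w]:=\{x\in\X^\Z:x_1^{|w|}=w\}$ for a cylinder, and $T$ for the shift. Logarithms are natural. For a stationary measure $\mu$, the block entropy, the entropy rate, and the sublinear part of the block entropy are
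\[
H_\mu(n):=-\sum_{|w|=n}\mu([w])\log\mu([w]),\qquad
h_\mu:=\lim_n\frac{H_\mu(n)}{n},
\]
and $R_\mu(n):=H_\mu(n)-nh_\mu$. The measure has \emph{finite energy} if $\mu([uv])\le Cc^{|v|}\mu([u])$ for all $u,v$ and some $C<\infty$, $c<1$.

Throughout, $f:\X\to\Y^+$ is a prefix-free code, i.e., an injection none of whose values is a proper prefix of another. Concatenation extends it to a map $f^*$ on strings and to a map $f^\Z$ on two-sided sequences, with $f(x_1)$ starting at position $1$.

\begin{definition}
A \emph{source} is a stationary process $(X_i)_{i\in\Z}$ over $\X$, or its distribution $\mu$, whose \emph{length process} $\ell_i:=|f(X_i)|$ is ergodic and satisfies $\E\ell_1^2<\infty$. We put $L:=\E\ell_1$ and $S_n:=\sum_{i=1}^n(\ell_i-L)$.
\\
Remark: \emph{The source itself need not be ergodic.}
\end{definition}

The image $\nu:=\mu\circ(f^\Z)^{-1}$ of a source is asymptotically mean stationary. By \cite[Propositions 2.5 and 2.7]{D10}, see also \cite[Example 6]{GK}, its stationary mean $\bar\nu:=\lim_n n^{-1}\sum_{i=0}^{n-1}\nu\circ T^{-i}$ equals
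\begin{equation}\label{mean}
\bar\nu(F)=\frac1L\int\sum_{k=0}^{|f(x_1)|-1}\ind{T^kf^\Z(x)\in F}\,d\mu(x).
\end{equation}
The subject of this article is the \emph{gap}
\[
\Delta_\mu(n):=H_{\bar\nu}(\lfloor nL\rfloor)-H_\mu(n).
\]
In linguistic terms, it is the difference between measuring the block entropy of a text on letters and on words.

Two general estimates of the gap are known. First, $h_{\bar\nu}=h_\mu/L$, that is, $\Delta_\mu(n)=o(n)$. This form of Abramov's formula \cite{Ab} can be found in \cite{TBH} and \cite[Proposition 6.4]{D10}, and for a class of nonlocal codes in \cite{D24}. Second, D\k{e}bowski \cite[Corollary 6.6]{D10} proved that the gap is bounded if all codewords have the same length. For the special case of pair substitutions there are also one-sided inequalities between conditional entropies of finite order \cite{BCG}.

The estimate $o(n)$ is too coarse for the study of $R_\mu(n)$, which for natural language is hypothesized to grow as $n^\beta$. (Hilberg \cite{Hi} proposed $\beta=1/2$.) The standard model of such growth is as follows.

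\begin{example}[\cite{D10,D12}]\label{exSF}
Let $\alpha>1$ and let $K_i$ be IID with $P(K_i=r)=r^{-\alpha}/\zeta(\alpha)$, $r\in\mathbb{N}$. Let $(Z_{i,r})_{i\in\Z}$, $r\in\mathbb{N}$, be symmetric binary Markov chains with uniform marginals, independent of each other and of $(K_i)$. The \emph{generalized Santa Fe process} is $X_i=(K_i,Z_{i,K_i})$. The original Santa Fe process arises when the chains never flip, and then $R_\mu(n)$ is of order $n^{1/\alpha}$. These processes are encoded over $\{0,1,2\}$ by
\begin{equation}\label{code}
f(r,z)=\mathrm{bin}(r)\,z\,2,
\end{equation}
where $\mathrm{bin}(r)$ is the binary expansion of $r$ without its leading digit.
\end{example}

An analogue of the fixed-length bound for the original Santa Fe process was sought but not found in \cite[Section 7]{D10}. Later, \cite[Proposition 5]{D12} gave the leading term of the mutual information between adjacent blocks of its encoding, together with leading-order bounds for the generalized process.

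We determine how far the fixed-length bound extends:
\begin{enumerate}
\item Up to a bounded error, the gap is an explicit sum over source strings (Section \ref{secSum}). This sum can be evaluated for a class of sources built from fix-free sets (Section \ref{secLinked}).
\item For bounded lengths, $\Delta_\mu(n)=O(1+\max_{k\le n}\E|S_k|)$. This order cannot be lowered for any bounded ergodic length process if each of its values is shared by three codewords. It follows that the estimate $o(n)$ is optimal for every code that is not of fixed length (Section \ref{secBounded}).
\item The gap is bounded for all processes of Example \ref{exSF} (Section \ref{secSF}).
\item For IID lengths with an exponential moment, there is a threshold at $\beta=1/2$. This is our main result, stated next.
\end{enumerate}

For $1/2\le\beta<1$ put
\[
\Phi_\beta(n):=\int_1^n x^{\beta-3/2}\sqrt{\log x}\,dx\sim
\begin{cases}
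\frac23(\log n)^{3/2},&\beta=1/2,\\[2pt]
(\beta-\frac12)^{-1}n^{\beta-1/2}\sqrt{\log n},&\beta>1/2.
\end{cases}
\]

\begin{proposition}\label{main}
Fix an IID length process with variance $\sigma^2>0$ and with $\E e^{t\ell_1}<\infty$ for some $t>0$, and consider sources having this length process. Let $A>0$, $0<\beta<1$, and
\[
\gamma:=A\beta(1-\beta)\sqrt{2(1-\beta)}\,\frac{\sigma}{L}.
\]
\begin{enumerate}
\item If $\beta<1/2$ and $R_\mu(n)=O(n^\beta)$, then $\sup_n|\Delta_\mu(n)|<\infty$.
\item If $\beta\ge1/2$ and $R_\mu(n)\sim An^\beta$, then
\[
\limsup_{n\to\infty}\frac{|\Delta_\mu(n)|}{\Phi_\beta(n)}\le\gamma.
\]
\item Let $\beta\ge1/2$ and suppose that some length of positive probability is shared by two codewords. Then there are mixing finite-energy sources $\mu_\theta$, $\theta\in[-1,1]$, such that $H_{\mu_\theta}(n)$ does not depend on $\theta$ for any $n$, the difference $R_{\mu_\theta}(n)-An^\beta$ is constant for large $n$, and
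\[
\lim_{n\to\infty}\frac{\Delta_{\mu_\theta}(n)}{\Phi_\beta(n)}=\theta\gamma.
\]
\end{enumerate}
Remark: \emph{The extra assumption in (iii) is necessary. If it fails, the lengths determine the symbols, so the source is IID.}
\end{proposition}

The proof is given in Section \ref{secIID}. Statement (iii) applies to the code $\{0,10,11\}$, and also to code (\ref{code}) with the lengths of the Santa Fe process. It limits more than the approximation of $H_{\bar\nu}(\lfloor nL\rfloor)$ by $H_\mu(n)$. The sources $\mu_1$ and $\mu_{-1}$ share the code, the length process, and all block entropies. Hence no formula in terms of these data has a worst-case error below $(\gamma-o(1))\Phi_\beta(n)$.

\section{The gap as a sum over strings}\label{secSum}

The second difference of block entropy is, up to sign, a conditional mutual information, cf.\ \cite{CF,D12}. We split it into contributions of individual strings and follow each string through the code. The model for this step is Cassaigne's treatment of subword complexity by bispecial words \cite{Ca}.

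For a stationary process with $H_\mu(1)<\infty$ and for $w\in\X^k$, $k\ge0$, define
\begin{align}
\kappa(w)&:=\mu([w])\,I(X_0;X_{k+1}\mid X_1^k=w)\notag\\
&=\sum_{a,b\in\X}\mu([awb])\log\frac{\mu([awb])\mu([w])}{\mu([aw])\mu([wb])},\label{kappa}
\end{align}
with $\kappa(w):=0$ if $\mu([w])=0$. We regard $\kappa$ as a measure on $\X^*$. Its level sums and their tails are
\begin{align}
\kappa_k&:=\kappa(\X^k)=2H_\mu(k+1)-H_\mu(k)-H_\mu(k+2),\label{second}\\
\bar\kappa_k&:=\sum_{j\ge k}\kappa_j=H_\mu(k+1)-H_\mu(k)-h_\mu=R_\mu(k+1)-R_\mu(k).\label{tail}
\end{align}
In particular $\kappa(\X^*)=H_\mu(1)-h_\mu$. Summing (\ref{tail}) over $1\le k\le n$ gives
\begin{equation}\label{Hsum}
H_\mu(n+1)=H_\mu(1)+nh_\mu+\sum_w\kappa(w)\min\{n,|w|\}.
\end{equation}
These identities apply to every source, since the Kraft inequality yields
\begin{equation}\label{kraft}
H(\xi)\le\E|f(\xi)|\log D
\end{equation}
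for any $\X$-valued variable $\xi$.

Put $s(w):=|f^*(w)|-L|w|$, so that $S_k=s(X_1^k)$, and
\[
\psi_n(w):=\min\{n,|w|+s(w)/L\}-\min\{n,|w|\}.
\]
Since $|f^*(w)|\ge|w|$ and $L\ge1$, we have
\begin{equation}\label{psi}
|\psi_n(w)|\le\min\{n,|s(w)|/L\},\qquad \psi_n(w)=0\ \text{ for }|w|\ge nL.
\end{equation}

\begin{proposition}\label{formula}
For a source $\mu$, let $\Psi_\mu(n):=\sum_w\kappa(w)\psi_n(w)$. Then
\[
|\Delta_\mu(n)-\Psi_\mu(n)|\le 6c_0,\qquad c_0:=(1+\log D)\E\ell_1^2 .
\]
Remark: \emph{For a fixed-length code every $\psi_n(w)$ vanishes, so the gap is bounded, as in \cite[Corollary 6.6]{D10}.}
\end{proposition}

\begin{proof}
Let $g(x):=(x,1)(x,2)\ldots(x,|f(x)|)$. Let $(V_i)$ be the stationary process whose distribution is (\ref{mean}) with $g$ in place of $f$. Then $P(V_1=(x,j))=\mu([x])/L$. The second coordinate of $V_1$ equals $1$ with probability $1/L$, and given this event $(V_i)$ is distributed as $g^\Z((X_i))$. The weights $D^{-|f(x)|}/|f(x)|$ on pairs $(x,j)$ sum to at most $1$, whence
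\[
H(V_1)\le L^{-1}\E[\ell_1(\ell_1\log D+\log\ell_1)]\le c_0 .
\]
Also $H_\mu(1)\le c_0$ by (\ref{kraft}).

Replacing each $(x,j)$ with the $j$-th letter of $f(x)$ turns $(V_i)$ into a process $(\bar Y_i)$ with distribution $\bar\nu$. Conversely, $V_1^m$ is a function of $(\bar Y_1^m,V_1,V_m)$. Indeed, $V_1$ and $V_m$ identify and locate the two outer codewords, and the letters between them decode uniquely. Thus
\begin{equation}\label{VY}
0\le H(V_1^m)-H_{\bar\nu}(m)\le2c_0 .
\end{equation}

Let $\kappa^V$ be the measure (\ref{kappa}) of $(V_i)$ and let $v$ be a value of $V_1^m$, $m\ge1$, of positive probability. If $v$ does not begin with the first pair of some $g(x)$, it determines $V_0$. If it does not end with the last pair of some $g(x)$, it determines $V_{m+1}$. In both cases $\kappa^V(v)=0$. Otherwise $v=g^*(w)$ for a unique $w\in\X^+$, and
\[
P\bigl(V_0=(a,|f(a)|),\,V_1^m=v,\,V_{m+1}=(b,1)\bigr)=\mu([awb])/L .
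\]
Therefore $\kappa^V(v)=\kappa(w)/L$. Likewise $H(V_1|V_0)=H(X_1|X_0)/L$, so (\ref{tail}) with $k=1$ shows that $(V_i)$ has entropy rate $h_\mu/L$. Now (\ref{Hsum}) gives $H(V_1^{m+1})=J(m)$, where
\[
J(t):=H(V_1)+\frac{th_\mu}{L}+\frac1L\sum_w\kappa(w)\min\{t,|f^*(w)|\},\qquad t\ge0 .
\]
The function $J$ is Lipschitz with constant $H_\mu(1)/L\le c_0$. By (\ref{VY}), $H_{\bar\nu}(\lfloor nL\rfloor)$ is thus within $4c_0$ of $J(nL)$. Finally,
\[
J(nL)-H_\mu(n+1)=H(V_1)-H_\mu(1)+\Psi_\mu(n),
\]
while $|H(V_1)-H_\mu(1)|\le c_0$ and $0\le H_\mu(n+1)-H_\mu(n)\le c_0$.
\end{proof}

The upper bounds rest on the fact that $\kappa$ gives little mass to a set of strings which the process rarely enters. This is a packing condition of the Carleson type.

\begin{lemma}\label{packing}
For a source and any $\mathcal{B}\subset\X^*$,
\begin{align*}
\kappa(\mathcal{B})&\le\E\bigl[\ell_0\ind{X_1^k\in\mathcal{B}\text{ for some }k\ge0}\bigr]\log D,\\
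\kappa(\mathcal{B})&\le\E\bigl[\ell_1\ind{X_{1-k}^0\in\mathcal{B}\text{ for some }k\ge0}\bigr]\log D.
\end{align*}
\end{lemma}

\begin{proof}
Let $e(u):=\mu([u])H(X_0\mid X_1^{|u|}=u)\ge0$. Then $\kappa(u)=e(u)-\sum_{b\in\X}e(ub)$. By telescoping and (\ref{kraft}),
\[
\kappa(u\X^*)\le e(u)\le\E\bigl[\ell_0\ind{X_1^{|u|}=u}\bigr]\log D .
\]
Sum this over those $u\in\mathcal{B}$ that have no proper prefix in $\mathcal{B}$. Their cylinders are disjoint, so the first inequality follows. The second is the first applied to the time-reversed process.
\end{proof}

\section{Sources built from fix-free sets}\label{secLinked}

A set of strings is \emph{fix-free} if none of its elements is a proper prefix or a proper suffix of another. We use such sets to specify which positions of a source share information.

Let $(K_i)_{i\in\Z}$ be a stationary \emph{base process} over a countable alphabet $\K$, and write $\pi(u):=P(K_1^{|u|}=u)$. Fix a subset $\K_1\subset\K$ of \emph{carriers}, a fix-free set $\W\subset\K_1\K^*\K_1$, and a function $\epsilon:\W\to[0,1]$. Positions $i<j$ are \emph{linked} if $K_i^j\in\W$. Each position has at most one link to the right and at most one to the left. Hence the positions of carriers split into increasing chains, possibly singletons.

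Given $(K_i)$, put $B_i:=0$ where $K_i\notin\K_1$. Along each chain, let the bits $B_i$ form a Markov chain with uniform marginals which flips across a link $(i,j)$ with probability $\epsilon(K_i^j)$. Different chains are conditionally independent.

\begin{definition}
The process $X_i=(K_i,B_i)$ is called a \emph{linked source}. Here the pairs $(r,0)$, $r\in\K$, and $(r,1)$, $r\in\K_1$, are identified with distinct elements of $\X$ so that $|f(r,0)|=|f(r,1)|$ for $r\in\K_1$. The resulting length process is required to be ergodic and square integrable.
\end{definition}

Since $s(w)$ and $\psi_n(w)$ do not depend on the bits of $w$, we use them for base strings too. For $u\in\W$, let $u^\circ$ be $u$ without its first and last symbols. Put $c(u):=\log2-\eta(\epsilon(u))$, where $\eta$ is the binary entropy function. Let $\kappa^K$ be the measure (\ref{kappa}) of the base process. It vanishes if the base is IID.

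\begin{lemma}\label{linked}
For a linked source, the conditional distribution of $B_1^n$ given the base process depends only on $K_1^n$, and
\begin{align}
\kappa_k&=\kappa^K(\K^k)+\sum_{u\in\W:\,|u^\circ|=k}\pi(u)c(u),\label{linkedk}\\
\Psi_\mu(n)&=\sum_{v\in\K^*}\kappa^K(v)\psi_n(v)+\sum_{u\in\W}\pi(u)c(u)\psi_n(u^\circ).\label{linkedPsi}
\end{align}
\end{lemma}

\begin{proof}
A chain meets an interval in consecutive elements of the chain, and the links within the interval are determined by the base symbols in it. The conditional probability of an admissible string of bits on the interval is therefore a product. It has a factor $1/2$ for each carrier, and for each link $u$ within the interval it has a factor $2\epsilon(u)$ if the linked bits differ or $2(1-\epsilon(u))$ if they agree. This proves the first claim.

In the fraction in (\ref{kappa}) all these factors cancel, except for the factor of a link between the first and last positions of $awb$, if there is one. Apart from it, only the corresponding fraction for the base process remains. Given a base string $u\in\W$, the logarithm of the extra factor has expectation $c(u)$. Hence the sum of $\kappa(w)$ over all $w$ with base string $v$ equals
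\[
\kappa^K(v)+\sum_{u\in\W:\,u^\circ=v}\pi(u)c(u),
\]
and both formulas follow.
\end{proof}

\begin{lemma}\label{ergodic}
Suppose that the last but one symbol of each $u\in\W$ lies in a set $\K_0\subset\K$. Suppose also that the event $\{K_0\in\K_0\}$ has probability $p<1$ and is independent of $(K_i)_{i\ge1}$. If the base process is ergodic or mixing, then so is the linked source.
\end{lemma}

\begin{proof}
The event that $m$ leftward links lead from $i$ to $i'$ depends only on $K_{i'}^i$, and a further link requires $K_{i'-1}\in\K_0$. By induction, $i$ has $m$ predecessors with probability at most $p^m$. So almost surely every chain has a first element. The bits can then be generated, in a way that commutes with the shift, from the base process and an independent IID sequence of uniform variables. These variables supply the first bits and the flips. Taking the product with an IID process and passing to a factor preserve both ergodicity and mixing.
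\end{proof}

To keep links of different scales apart we use \emph{markers}. Given two symbols $a\ne b$, let $m_j:=ab\,e_j$, where $j\mapsto e_j\in\{a,b\}^+$ is a prefix-free code with $|e_j|\le2\log_2j+1$ \cite{El}. Let $\tilde m_j$ be the reversal of $m_j$. For $j\ne j'$, a string $m_jv\tilde m_j$ is neither a prefix nor a suffix of a string $m_{j'}v'\tilde m_{j'}$.

\section{Bounded lengths and their fluctuations}\label{secBounded}

In this section $\ell_i\le l$ for an integer $l$. Put $G_n:=\max_{k\le n}\E|S_k|$. By stationarity, $G_{m+n}\le G_m+G_n$.

\begin{proposition}\label{upperG}
Every source with $\ell_i\le l$ satisfies
\[
|\Delta_\mu(n)|\le6c_0+32\,l^2G_n\log D .
\]
\end{proposition}

\begin{proof}
Let $N:=ln$ and $g_k:=N^{-1}\sum_{j=1}^{2N}|S_{k+j}-S_k|$. Then $\E g_0\le2G_{2N}\le4lG_n$, and for $0\le k\le N$,
\[
|S_k|\le\frac1N\sum_{j=N+1}^{2N}\bigl(|S_j|+|S_j-S_k|\bigr)\le g_0+g_k .
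\]
Suppose that $|w|=k\le N$, $\mu([w])>0$, and $|s(w)|>2t$. On $[w]$ we have $g_0>t$ or $g_k>t$. By stationarity,
\[
P(g_0>t\mid X_1^k=w)\ge\tfrac12\quad\text{or}\quad P(g_0>t\mid X_{1-k}^0=w)\ge\tfrac12 .
\]
Let $\mathcal{B}$ be the set of strings with the first property. Summing over its elements that have no proper prefix in $\mathcal{B}$, we get $P(X_1^k\in\mathcal{B}\text{ for some }k)\le2P(g_0>t)$. The second property is handled symmetrically. Lemma \ref{packing} yields
\[
\kappa\{w:|w|\le N,\ |s(w)|>2t\}\le4l\,P(g_0>t)\log D .
\]
Integration over $t>0$ gives $\sum_{|w|\le N}\kappa(w)|s(w)|\le8l\E g_0\log D$. It remains to apply (\ref{psi}) and Proposition \ref{formula}.
\end{proof}

\begin{proposition}\label{lowerG}
Fix a bounded stationary ergodic length process, each of whose values is the length of at least three codewords. Let $\rho_n\ge1$ satisfy $\limsup_nG_n/\rho_n=\infty$. Then some ergodic source with this length process has
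\[
\limsup_{n\to\infty}|\Delta_\mu(n)|/\rho_n=\infty .
\]
In particular, all sources with this length process have bounded gaps if and only if $\sup_n\E|S_n|<\infty$.
\end{proposition}

\begin{proof}
Take $K_i=(\ell_i,U_i)$, where the $U_i$ are IID, uniform on $\{a,b\}$, and independent of the lengths. This base process is ergodic. Let the carriers be the symbols with second coordinate $a$. Three codewords of each length suffice to encode the pairs $(K_i,B_i)$.

We have $G_{\lfloor n/l\rfloor}\ge G_n/(2l)$ for $n\ge l$, and $\E|S_k|\le lk$. Hence we can choose $n_j\to\infty$ and $k_j$ such that
\[
2|m_j|\le k_j\le n_j/l,\qquad 4^{-|m_j|}\E|S_{k_j}|\ge j\rho_{n_j}.
\]
Let $\W_j$ consist of the base strings $u$ with $|u^\circ|=k_j$ and $s(u^\circ)>0$ whose second coordinates begin with $m_j$ and end with $\tilde m_j$. The set $\W:=\bigcup_j\W_j$ is fix-free. Let $\mu'$ be the linked source given by $\W$ and $\epsilon=0$, and let $\mu''$ be the one with no links. Both are ergodic by Lemma \ref{ergodic}. By (\ref{linkedPsi}),
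\[
\Psi_{\mu'}(n)-\Psi_{\mu''}(n)=\log2\sum_{u\in\W}\pi(u)\psi_n(u^\circ),
\]
and all terms are nonnegative. For $u\in\W_j$ we have $\psi_{n_j}(u^\circ)=s(u^\circ)/L$, because $lk_j\le n_j$. Since $\E S_k=0$, it follows that
\[
\Psi_{\mu'}(n_j)-\Psi_{\mu''}(n_j)\ge\frac{\log2}{2L}\,4^{-|m_j|}\E|S_{k_j}|\ge\frac{\log 2}{2L}\,j\rho_{n_j}.
\]
By Proposition \ref{formula}, one of $\mu'$ and $\mu''$ has the required property. The last claim follows from the case $\rho_n=1$ and Proposition \ref{upperG}.
\end{proof}

\begin{corollary}
Suppose that $f$ has two codewords of different lengths. For any $\rho_n\ge1$ with $\rho_n=o(n)$, there is an ergodic source using only these two codewords such that $\limsup_n|\Delta_\mu(n)|/\rho_n=\infty$.
\end{corollary}

\begin{proof}
Let $|f(x)|\ne|f(y)|$ and $\X':=\{x,y\}^3\setminus\{xxx,yyy\}$. The restriction $f'$ of $f^*$ to $\X'$ is a prefix-free code with two lengths $l_0\neq l_1$ and three codewords of each.

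Choose increasing $n_j$, $j\ge1$, with $\rho_{3n_j}\le4^{-j}n_j$. Let $P(\tau=2n_j)=2^{-j}/n_j$, and put the remaining mass at $\tau=1$. Then $1<\E\tau\le3$. Take the stationary renewal process with increments distributed as $\tau$, which is ergodic. Let the length be $l_1$ at renewals and $l_0$ elsewhere, so that its mean $L'$ differs from $l_0$. There is no renewal in $\{1,\ldots,n\}$ with probability $\E(\tau-n)_+/\E\tau$. Hence
\[
G_{n_j}\ge|l_0-L'|\,n_j2^{-j}/3,
\]
and $G_{n_j}/\rho_{3n_j}\to\infty$. Proposition \ref{lowerG} gives an ergodic source $\mu'$ over $\X'$ whose gap under $f'$ is not $O(\rho_{3n})$.

Let $\mu$ be the stationary mean of the image of $\mu'$ under the inclusion $\X'\to\{x,y\}^3$, regarded as a fixed-length code. It is ergodic, since preimages of invariant sets are invariant, and it has $L=L'/3$. We have $H_\mu(3n)=H_{\mu'}(n)+O(1)$ by the fixed-length case of Proposition \ref{formula}. Moreover, replacing a measure with its stationary mean before coding does not change the stationary mean after coding \cite[Corollary 2.4]{D10}. So $(\mu,f)$ and $(\mu',f')$ yield the same $\bar\nu$, and $\Delta_\mu(3n)=\Delta_{\mu'}(n)+O(1)$.
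\end{proof}

\section{The gap of the Santa Fe processes}\label{secSF}

For $\alpha\le2$ the original Santa Fe process lies outside the range of Proposition \ref{main}(i). Its gap is bounded nevertheless, because positive and negative values of $\psi_n$ nearly cancel.

\begin{proposition}
For every $\alpha>1$, every process of Example \ref{exSF}, and code (\ref{code}), we have $\sup_n|\Delta_\mu(n)|<\infty$.
\\
Remark: \emph{The mutual information between adjacent blocks is $E_\mu(n)=2H_\mu(n)-H_\mu(2n)$. Hence $E_{\bar\nu}(\lfloor nL\rfloor)=E_\mu(n)+O(1)$, which sharpens \cite[Proposition 5]{D12}.}
\end{proposition}

\begin{proof}
Write $p_r:=P(K_i=r)\le p_1<1$ and $l_r:=|f(r,0)|$. The lengths are IID with all moments finite. Below, $C$ denotes constants that depend only on $\alpha$.

The process is a linked source in which all symbols are carriers and
\[
\W=\{rvr: r\in\mathbb{N},\ v\in(\mathbb{N}\setminus\{r\})^*\},\qquad
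\epsilon(rvr)=P(Z_{0,r}\ne Z_{|v|+1,r}).
\]
The coefficient $c(rvr)\in[0,\log2]$ depends only on $r$ and $|v|$. Let $U_{r,k}$ be distributed as $S_k/L$ given that $K_1,\ldots,K_k\ne r$. By (\ref{linkedPsi}),
\begin{equation}\label{SFsum}
|\Psi_\mu(n)|\le\sum_{r}\sum_{k\ge0}p_r^2(1-p_r)^k\,\bigl|\E\min\{n,k+U_{r,k}\}-\min\{n,k\}\bigr| .
\end{equation}
The conditioned lengths are still IID, so
\[
|\E U_{r,k}|=\frac{kp_r|L-l_r|}{(1-p_r)L}\le Ckp_rl_r,\qquad \var U_{r,k}\le Ck .
\]
For all real $t$,
\[
\bigl|\min\{n,k+t\}-\min\{n,k\}-t\ind{k<n}\bigr|\le(|t|-|n-k|)_+\le\frac{(1+|t|)^2}{1+|n-k|}.
\]
Centering $U_{r,k}$ changes the expectation in (\ref{SFsum}) by at most $|\E U_{r,k}|$. After centering, the linear term above has mean zero. Hence the absolute value on the right of (\ref{SFsum}) is at most
\[
Ckp_rl_r+C\,\frac{k+1}{1+|n-k|}.
\]
As $\sum_kk(1-p)^k\le p^{-2}$, the first term contributes at most $C\sum_rp_rl_r=CL$. For the second, note that the numbers $p(k+1)(1-p)^k$ are at most $1$ and sum to $1/p$. Separating the cases $|n-k|\le1/p$ and $|n-k|>1/p$, we obtain
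\[
\sum_{k\ge0}\frac{p(k+1)(1-p)^k}{1+|n-k|}\le2+2\log(1+1/p).
\]
So the second term contributes at most $C\sum_rp_r[2+2\log(1+1/p_r)]<\infty$. Thus $\Psi_\mu$ is bounded, and Proposition \ref{formula} completes the proof.
\end{proof}

\section{Independent lengths and the threshold $\beta=1/2$}\label{secIID}

We first explain the constant $\gamma$. Strings whose length is of order $k$ carry $\kappa$-mass of order $k^{\beta-1}$. By Lemma \ref{packing}, this mass cannot be confined to an event of much smaller probability. The probability $k^{\beta-1}$ corresponds to a deviation of $S_k$ by about $\sigma\sqrt{2(1-\beta)k\log k}$. The extremal sources place their links across exactly such deviations.

We shall use the relation $\Phi_\beta(qn)\sim q^{\beta-1/2}\Phi_\beta(n)$, valid for fixed $q>0$, and two lemmas.

\begin{lemma}\label{parts}
If $R_\mu(n)\sim An^\beta$ with $A>0$ and $1/2\le\beta<1$, then
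\[
\sum_{k=1}^n\kappa_k\sqrt{k\log k}\sim A\beta(1-\beta)\Phi_\beta(n).
\]
\end{lemma}

\begin{proof}
By (\ref{tail}), the nonincreasing sequence $\bar\kappa_k$ has partial sums $R_\mu(n)$. So $\bar\kappa_k\sim A\beta k^{\beta-1}$ by the monotone density theorem \cite[Theorem 1.7.2]{BGT}. With $g(k):=\sqrt{k\log k}$, summation by parts turns the sum into
\[
\sum_{k=2}^n\bar\kappa_k[g(k)-g(k-1)]-\bar\kappa_{n+1}g(n).
\]
Since $g(k)-g(k-1)\sim\frac12\sqrt{k^{-1}\log k}$, the two terms divided by $\Phi_\beta(n)$ tend to $A\beta/2$ and $A\beta(\beta-1/2)$, respectively.
\end{proof}

The next lemma supplies a fix-free set containing enough strings of every large length with a prescribed deviation. Its proof uses the usual device of random selection followed by expurgation.

\begin{lemma}\label{sets}
Let $K_i=\ell_i$ be the length process of Proposition \ref{main}, let $\K$ be the set of its values of positive probability, let $a\ne b$ lie in $\K$, and let $0<\beta<1$. There is a $k_0$ such that for each $\theta\in[-1,1]$ there are sets $\W_k\subset\K^{k+2}$, $k>k_0$, with the following properties. Their union is fix-free, their elements begin with $ab$ and end with $ba$, and
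\begin{align}
k^{2-\beta}\pi(\W_k)&\to\infty,\label{mass}\\
\frac{s(u^\circ)}{\sigma\sqrt{k\log k}}&\to\theta\sqrt{2(1-\beta)}\label{dev}
\end{align}
as $k\to\infty$, uniformly in $\theta$ and $u\in\W_k$.
\end{lemma}

\begin{proof}
Let $Q$ be the standard normal tail function. Cram\'er's theorem \cite[Chapter VIII]{Pe} states that, under our moment assumption, $P(\pm S_N>x\sigma\sqrt N)/Q(x)\to1$ uniformly in $0\le x\le N^{1/7}$. It implies that, for some $c_1>0$ and all large $N$,
\begin{equation}\label{cramer}
P\Bigl(\Bigl|\frac{S_N}{\sigma\sqrt N}-x\Bigr|\le1\Bigr)\ge c_1e^{-x^2/2},\qquad|x|\le\log N .
\end{equation}
Indeed, for $x\ge1$ we have $Q(x+1)\le e^{-2}Q(x-1)$ and $Q(x-1)\ge e^{-x^2/2}/\sqrt{2\pi}$. The case $x\le-1$ is symmetric, and for $|x|<1$ the central limit theorem suffices.

For large $j$ and $2^j<k\le2^{j+1}$, put $y_k:=\sqrt{2(1-\beta)\log k}$. Let $\mathcal{C}_k$ be the set of strings $u=m_jv\tilde m_j$ of length $k+2$ such that
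\[
\Bigl|\frac{s(v)}{\sigma\sqrt{|v|}}-\theta(y_k-1)\Bigr|\le1 .
\]
Call these strings \emph{candidates} of scale $j$. They satisfy (\ref{dev}), since $|v|=k-O(\log j)$ and $s(u^\circ)=s(v)+O(\log j)$. By (\ref{cramer}),
\[
\pi(\mathcal{C}_k)\ge c_1\pi(m_j)^2e^{-(y_k-1)^2/2}=c_1\pi(m_j)^2e^{y_k-1/2}\,k^{\beta-1}.
\]
Here $-\log\pi(m_j)=O(\log j)$, whereas $y_k$ is of order $\sqrt j$. Thus
\begin{equation}\label{cand}
k^{1-\beta}\pi(\mathcal{C}_k)\to\infty\quad\text{uniformly in }\theta .
\end{equation}

Fix $j$ and $\theta$. Select each candidate of scale $j$ independently with probability $2^{-j-2}$. Keep a selected candidate if none of its proper prefixes or suffixes is selected. A candidate has at most $2^{j+1}$ prefixes and suffixes among the candidates of scale $j$, itself included. So it is kept with probability at least $2^{-j-3}$. Let $\W_k$ be the set of kept elements of $\mathcal{C}_k$. For large $j$,
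\[
\E\pi(\W_k)\ge\frac{\pi(\mathcal{C}_k)}{8k}\ge k^{-2}.
\]

The events that $u$ and $u'$ in $\mathcal{C}_k$ are kept are independent unless some candidate of scale $j$ is a prefix or suffix of $u$ and also a prefix or suffix of $u'$. For a fixed $u$, such strings $u'$ have total probability at most $2^{j+2}\pi_*^{2^j}$, where $\pi_*:=\max_{r\in\K}\pi(r)<1$. Therefore
\[
\var\pi(\W_k)\le2^{j+2}\pi_*^{2^j}.
\]
By the Chebyshev inequality, the probability that $\pi(\W_k)<\pi(\mathcal{C}_k)/(16k)$ for some $k\in(2^j,2^{j+1}]$ is $O(2^{6j}\pi_*^{2^j})$, uniformly in $\theta$. For each large $j$ we can thus fix an outcome in which this happens for no such $k$. Then (\ref{mass}) follows from (\ref{cand}). Within one scale the kept strings form a fix-free set by construction, and the markers separate different scales.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
By Proposition \ref{formula}, we may replace $\Delta_\mu$ with $\Psi_\mu$ throughout.

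\medskip
(i)--(ii) Fix $q>1$ and put $\omega(x):=\sigma\sqrt{2q^3(1-\beta)x\log x}$ for $x\ge1$. Call a nonempty string $w$ \emph{typical} if $|s(w)|\le\omega(|w|)$ and \emph{atypical} otherwise. The empty string does not contribute to $\Psi_\mu$.

We begin with atypical strings. Let $S_N^*:=\max_{k\le N}|S_k|$. Since $\ell_0$ is independent of $S_N^*$, Lemma \ref{packing} gives
\begin{equation}\label{maximal}
\kappa\{w:|w|\le N,\ |s(w)|>x\}\le L\,P(S_N^*>x)\log D .
\end{equation}
In particular $\sum_{|w|\le N}\kappa(w)|s(w)|<\infty$ for each $N$, so strings of bounded length contribute $O(1)$ to $\Psi_\mu(n)$. For small $|t|$ we have $\E e^{tS_1}\le e^{q\sigma^2t^2/2}$. Doob's maximal inequality then yields, for small $t>0$,
\[
P(S_N^*>x)\le2\exp(-tx+qN\sigma^2t^2/2).
\]
For large $N$ we may take $x_0:=\omega(N/q)$ and $t:=x_0/(qN\sigma^2)$. The exponent at $x=x_0$ is then $-q(1-\beta)\log(N/q)$. By (\ref{maximal}), the sum of $\kappa(w)|s(w)|$ over atypical $w$ with $N/q<|w|\le N$ is at most $L\log D$ times
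\begin{align*}
x_0P(S_N^*>x_0)+\int_{x_0}^\infty P(S_N^*>x)\,dx
&\le2\,(x_0+1/t)\,(N/q)^{-q(1-\beta)}\\
&=O\bigl(N^{1/2-q(1-\beta)}\sqrt{\log N}\bigr).
\end{align*}
The exponent of $N$ is strictly less than $\beta-1/2$. In view of (\ref{psi}), it suffices to sum over $N=q^j\le qLn$. Hence atypical strings contribute $O(1)$ to $\Psi_\mu(n)$ if $\beta\le1/2$, and $o(\Phi_\beta(n))$ if $\beta\ge1/2$.

Now consider typical strings. In case (i), concavity of $R_\mu$ gives $\bar\kappa_k\le R_\mu(k)/k=O(k^{\beta-1})$. Their contribution is therefore at most
\[
L^{-1}\sum_{j\ge0}\bar\kappa_{2^j}\,\omega(2^{j+1})<\infty
\]
in absolute value, which proves (i).

In case (ii), $\omega(k)=o(k)$ implies that $\psi_n(w)=0$ for all typical $w$ with $|w|>qn$, once $n$ is large. By Lemma \ref{parts}, typical strings contribute at most
\[
L^{-1}\sum_{1\le k\le qn}\kappa_k\,\omega(k)\sim q^{3/2}\gamma\,\Phi_\beta(qn)\sim q^{\beta+1}\gamma\,\Phi_\beta(n)
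\]
in absolute value. Letting $q\downarrow1$ proves (ii).

\medskip
(iii) Let $a$ be a length of positive probability shared by two codewords. Since $\sigma>0$, there is another length $b$ of positive probability. Take $K_i=\ell_i$, $\K_1=\{a\}$, and the sets $\W_k$ of Lemma \ref{sets}. Define the positive numbers
\[
d_k:=A\bigl[2(k+1)^\beta-k^\beta-(k+2)^\beta\bigr]=O(k^{\beta-2}).
\]
By (\ref{mass}), there is a $k_1\ge k_0$, independent of $\theta$, such that $d_k\le\pi(\W_k)\log2$ for all $k>k_1$. Put $\W:=\bigcup_{k>k_1}\W_k$. As $\log2-\eta(\epsilon)$ takes every value in $[0,\log2]$, we can choose $\epsilon$ so that $c(u)=d_k/\pi(\W_k)$ for $u\in\W_k$. Let $\mu_\theta$ be the resulting linked source.

This source is mixing by Lemma \ref{ergodic} with $\K_0=\{b\}$. By Lemma \ref{linked}, $X_1^n$ is independent of $(K_i)_{i>n}$. Hence $\mu_\theta([uv])\le\pi_*^{|v|}\mu_\theta([u])$, which is the finite-energy property.

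By (\ref{linkedk}), $\kappa_k=0$ for $k\le k_1$ and $\kappa_k=d_k$ for $k>k_1$. Also $H_{\mu_\theta}(0)=0$ and $H_{\mu_\theta}(1)=H(\ell_1)+\pi(a)\log2$. Thus (\ref{second}) shows that $H_{\mu_\theta}(n)$ does not depend on $\theta$. It also shows that $H_{\mu_\theta}(n)-An^\beta$ is affine for large $n$. Its slope must be $h_{\mu_\theta}$, so $R_{\mu_\theta}(n)-An^\beta$ is eventually constant.

It remains to evaluate (\ref{linkedPsi}), which now reads
\[
\Psi_{\mu_\theta}(n)=\sum_{k>k_1}\kappa_k\sum_{u\in\W_k}\frac{\pi(u)}{\pi(\W_k)}\,\psi_n(u^\circ).
\]
Fix $q>1$. By (\ref{dev}), for large $n$ and $u\in\W_k$ we have $\psi_n(u^\circ)=s(u^\circ)/L$ if $k\le n/q$, and $\psi_n(u^\circ)=0$ if $k>qn$. By (\ref{dev}) and Lemma \ref{parts}, the terms with $k\le n/q$ sum to
\[
\bigl(\theta\gamma q^{1/2-\beta}+o(1)\bigr)\Phi_\beta(n).
\]
By the same facts and (\ref{psi}), the terms with $n/q<k\le qn$ sum in absolute value to at most
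\[
\bigl(\gamma q^{\beta-1/2}-\gamma q^{1/2-\beta}+o(1)\bigr)\Phi_\beta(n).
\]
Letting $q\downarrow1$ gives $\Psi_{\mu_\theta}(n)/\Phi_\beta(n)\to\theta\gamma$.
\end{proof}

\end{document}
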